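\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Second Law of Entanglement Dynamics\\for a Noisy Reserve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Local operations and classical communication cannot turn $n$ ebits into $n+k$ ebits with fidelity above $2^{-k}$, however large $n$ is. This fact underlies the non-asymptotic second law of entanglement dynamics. In this paper, I ask what replaces it when the reserve consists of $n$ copies of a known, finite-dimensional mixed state. For every entangled state, the fidelity of producing $n+k$ copies is at most $\exp(-ck^2/(n+k))$, where $c>0$ depends only on the state. If the range of the state contains a product vector, this is attained for all $n$ and $k$, up to the value of $c$. For Bell-diagonal states, I give an explicit inequality that interpolates between the two laws. Its $\sqrt n$ coefficient is optimal for depolarized ebits in the limit of weak noise. Finally, I show that certain mixed states, one of them bound entangled, obey a law that is independent of $n$, as ebits do.
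\end{abstract}

\section{Introduction}

Entanglement is a resource that distant parties cannot create by local operations and classical communication (LOCC). It is customarily counted in ebits, through the tasks of distillation and dilution \cite{BBPS96,BDSW96}. The second law of entanglement dynamics says that a cycle composed of these two tasks cannot return more ebits than it consumed.

Wilde established a non-asymptotic form of this law \cite{Wilde21}, later extended to general resource theories in \cite{TRW22}. The argument considers a process that begins and ends with ebits. If the process gains $k$ ebits and has error $\varepsilon$, then
\begin{equation}
k\ln 2\leq \ln\frac{1}{1-\varepsilon}. \label{eq:ebit-law}
\end{equation}
The size of the reserve does not appear here, and this is what makes the ebit a good ``golden unit'' for the argument.

The pairs stored in a laboratory, however, are noisy. What is the second law for a cycle that begins and ends with copies of a mixed state $\rho$? That is, how many additional copies can LOCC produce from $\rho^{\otimes n}$ at a given error, and which states share the property \eqref{eq:ebit-law}? Passing through ebits does not answer this in general, because distillation followed by dilution can lose a constant fraction of the reserve.

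The closest earlier work concerns pure states. Kumagai and Hayashi determined the number of additional copies to order $\sqrt n$, under the name of LOCC cloning with perfect knowledge \cite{KH17}. Relatedly, the tensor powers of a pure state embezzle entanglement \cite{vDH03} exactly when its Schmidt spectrum is not flat; see \cite{Sierant26}. For mixed states, the generalized quantum Stein's lemma \cite{HY25,Lami25} excludes a gain proportional to $n$ at fixed error, and the recent strong converses for entanglement cost \cite{PG26,Schmitt26,Wyderka26} also concern rates. I am not aware of earlier work determining the order of the gain for generic mixed states.

In this paper, I show that the gain is $O(\sqrt n)$ for every entangled state. It is $\Theta(\sqrt n)$ whenever the range of the state contains a product vector, and thus for every entangled state of full rank (Theorem~\ref{thm:main}). For Bell-diagonal states with infidelity $p<1/2$, I prove that \eqref{eq:ebit-law} becomes
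\begin{equation}
kE(p)\leq \ell+4\sqrt{(n+k)\,p(1-p)\,\ell},\quad \ell=\ln\frac1{1-\varepsilon},
\label{eq:noisy-law}
\end{equation}
where $E(p)$ is the entanglement of formation in nats (Theorem~\ref{thm:bell}). The constant $4$ cannot be lowered (Theorem~\ref{thm:sharp}). Mixedness alone is not what destroys \eqref{eq:ebit-law}: a family of symmetric mixed states, including a bound entangled one, obeys a law of the same form (Theorem~\ref{thm:golden}).

The paper is organized as follows. After giving definitions, I prove Theorem~\ref{thm:main} in three parts, deferring an interpolation estimate until after the proof. I then treat noisy ebits. After that, I turn to states whose range has no product vector and classify several families, including all two-qubit states. I close with the questions that remain open.

\section{Definitions}

All systems are finite dimensional, and entropies are in nats. The maximally entangled state of Schmidt rank $d$ is $\Phi^d$, and SEP is the set of separable states. For several copies, the cut is always between all of Alice's systems and all of Bob's. The fidelity is $F(\omega,\tau)\coloneqq\|\sqrt\omega\sqrt\tau\|_1^2$, and the sine distance $\sqrt{1-F}$ is a metric that contracts under channels.

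For a bipartite state $\rho$, integers $n,k\geq0$, and $\varepsilon\in(0,1)$, let us define
\begin{align}
F_{n,k}(\rho)&\coloneqq\sup_{\mathcal L\in\mathrm{LOCC}}F\big(\mathcal L(\rho^{\otimes n}),\rho^{\otimes(n+k)}\big),\\
K_n^\varepsilon(\rho)&\coloneqq\sup\{k:F_{n,k}(\rho)\geq1-\varepsilon\}.
\end{align}
In words, the \emph{gain} $K_n^\varepsilon(\rho)$ is the largest number of copies that can be added to the reserve with total error $\varepsilon$. I call $\rho$ a \emph{golden unit} if there exists $\gamma>0$ such that $F_{n,k}(\rho)\leq e^{-\gamma k}$ for all $n$ and $k$. The gain of a golden unit is bounded in $n$.

It is convenient to index the sandwiched R\'enyi relative entropy \cite{MDSFT13,WWY14} of order $1/(1-s)$ by $s\in[-1,1)$:
\begin{equation}
D_s(\omega\|\sigma)\coloneqq\frac2s\ln\big\|\sigma^{-s/2}\omega^{1/2}\big\|_{2/(1-s)}.
\end{equation}
Here $D_0$ is the relative entropy and $D_{-1}=-\ln F$. The quantity $D_s$ is non-decreasing in $s$ and obeys data processing \cite{MDSFT13,FL13,Beigi13}. Set
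\begin{equation}
R_s(\omega)\coloneqq\inf_{\sigma\in\mathrm{SEP}}D_s(\omega\|\sigma).
\end{equation}
This does not increase under LOCC. Mixing $\sigma$ with a little of the maximally mixed state shows that the infimum can be restricted to invertible $\sigma$.

Two constants of $\rho$ appear below:
\begin{align}
\mu&\coloneqq\min\{\lambda:\rho\leq\lambda\xi\text{ for some }\xi\in\mathrm{SEP}\},\\
\Delta&\coloneqq\inf_{\sigma\in\mathrm{SEP}}\sup_{\mathcal M}D_0(\mathcal M(\rho)\|\mathcal M(\sigma)),
\end{align}
where $\mathcal M$ ranges over separable measurements. Note that $\Delta\leq R_0(\rho)\leq\ln\mu$. Piani proved that $\Delta>0$ if $\rho$ is entangled, and that for every state $\omega$ \cite{Piani09},
\begin{equation}
R_0(\rho\otimes\omega)\geq\Delta+R_0(\omega). \label{eq:piani}
\end{equation}

\section{Second law for an arbitrary reserve}

The following theorem bounds the fidelity of a cycle on any reserve of identical entangled states.

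\begin{theorem}\label{thm:main}
Let $\rho$ be an entangled state, $n\geq0$, and $k\geq1$. Then
\begin{equation}
\ln\frac1{F_{n,k}(\rho)}\geq\frac{\Delta^2}{8\pi\sqrt\mu}\cdot\frac{k^2}{2n+k}. \label{eq:converse}
\end{equation}
If the range of $\rho$ contains a product unit vector $|\phi\rangle$, then also
\begin{equation}
\ln\frac1{F_{n,k}(\rho)}\leq2\chi\cdot\frac{k^2}{n+k}, \label{eq:achieve}
\end{equation}
where $\chi\coloneqq\langle\phi|\rho^{-1/2}|\phi\rangle^2-1$ and the inverse is taken on the range.
\end{theorem}

\begin{remark}\label{rem:generic}
Every subspace of dimension greater than $(d_A-1)(d_B-1)$ contains a product vector \cite{Par04}. For every entangled state of such rank, it follows that $K_n^\varepsilon=\Theta(\sqrt n)$ for fixed $\varepsilon$, and that one additional copy costs an error $1-F_{n,1}=\Theta(1/n)$.
\end{remark}

\begin{remark}
Suppose that $K_n^\varepsilon(\rho)=\Theta(\sqrt n)$ for every $\varepsilon$ and that $\rho$ is distillable. Then the number of ebits that can be extracted while returning $\rho^{\otimes n}$, with joint error $\varepsilon$, is also $\Theta(\sqrt n)$. In one direction, produce $K_n^{\varepsilon/4}$ additional copies and distill them. In the other, convert the extracted ebits into copies of $\rho$ by teleportation.
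\end{remark}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
There are three parts. Set $m\coloneqq n+k$, and let $s\in(0,1)$.

First, let us recall a known bound on the fidelity \cite{LWD16}. For invertible $\sigma$, H\"older's inequality gives
\begin{equation}
\|\tau^{1/2}\omega^{1/2}\|_1\leq\|\tau^{1/2}\sigma^{s/2}\|_{\frac2{1+s}}\|\sigma^{-s/2}\omega^{1/2}\|_{\frac2{1-s}},
\end{equation}
so that $\ln F(\omega,\tau)\leq s[R_s(\omega)-R_{-s}(\tau)]$. Since $R_s$ is monotone under LOCC,
\begin{equation}
\ln F_{n,k}\leq s\big[R_s(\rho^{\otimes n})-R_{-s}(\rho^{\otimes m})\big]. \label{eq:holder}
\end{equation}

Second, Proposition~\ref{prop:interp} below states that, with $C\coloneqq2\pi\sqrt\mu$,
\begin{equation}
R_s(\rho^{\otimes n})-R_{-s}(\rho^{\otimes n})\leq Csn\quad\text{for all }n. \label{eq:lip}
\end{equation}
Because $R_{-s}\leq R_0\leq R_s$, we can replace both terms in \eqref{eq:holder} by $R_0$ at a total cost of $Cs(n+m)$. Applying \eqref{eq:piani} $k$ times, we find that
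\begin{equation}
\ln F_{n,k}\leq s\,[-k\Delta+Cs(2n+k)].
\end{equation}
The choice $s=k\Delta/(2C(2n+k))$ lies in $(0,1)$ because $0<\Delta\leq\ln\mu$, and it gives \eqref{eq:converse}.

Third, let us hide $k$ copies of a unit vector $\phi$ from the range of $\rho$ at random positions in the reserve. This is the convex-split construction of \cite{ADJ17}. Appending and shuffling is also used in \cite{BP10,Lami25,PG26}, and many copies of a state are used as a catalyst in \cite{LS21}. Let $b\coloneqq\lfloor m/k\rfloor\geq m/(2k)$. With shared randomness, Alice and Bob arrange $k$ independent blocks in the state
\begin{equation}
\omega_b\coloneqq\frac1b\sum_{j=1}^b\rho^{\otimes(j-1)}\otimes\phi\otimes\rho^{\otimes(b-j)}.
\end{equation}
This uses $k(b-1)\leq n$ copies of $\rho$, and the others are left alone. Consider that
\begin{equation}
e^{D_{1/2}(\omega_b\|\rho^{\otimes b})}=\Tr\big[\big(\omega_b(\rho^{\otimes b})^{-1/2}\big)^2\big]=1+\frac\chi b,
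\end{equation}
because each of the $b$ diagonal terms contributes $(1+\chi)/b^2$ and each cross term contributes $1/b^2$. Since $D_{-1}\leq D_{1/2}$, the output $\omega$ satisfies
\begin{equation}
F(\omega,\rho^{\otimes m})\geq(1+\chi/b)^{-k}\geq e^{-2\chi k^2/m}. \label{eq:hide}
\end{equation}
If $\phi$ is a product vector, its copies can be prepared locally, and \eqref{eq:achieve} follows.
\end{IEEEproof}

\medskip

It remains to establish \eqref{eq:lip}. This is a quantitative relative of the generalized quantum Stein's lemma, and adding noise to $\sigma$ is in the spirit of the blurring in \cite{Lami25}. Complex interpolation was applied to sandwiched divergences in \cite{Beigi13}. For recent continuity results at order one, see \cite{SS26,WY26}. Here we need a modulus that is linear in $s$ and valid for every $n$.

\begin{proposition}\label{prop:interp}
For every state $\rho$, every $n$, and $s\in(0,1)$,
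\begin{equation}
R_s(\rho^{\otimes n})\leq R_{-s}(\rho^{\otimes n})+2n\ln(1+\pi s\sqrt\mu).
\end{equation}
\end{proposition}

\begin{IEEEproof}
Fix $\xi\in\mathrm{SEP}$ with $\rho\leq\mu\xi$. Set $w\coloneqq1+\pi s\sqrt\mu$ and
\begin{equation}
\mathcal N(Y)\coloneqq\big(Y+\pi s\sqrt\mu\,\Tr[Y]\,\xi\big)/w,
\end{equation}
which is an LOCC channel. Let $\sigma$ be an invertible separable state of $n$ copies. Then $\sigma'\coloneqq\mathcal N^{\otimes n}(\sigma)$ is also invertible and separable.

The map $\Pi(Y)\coloneqq\sqrt\rho\,\Tr[\sqrt\rho\,Y]$ is an orthogonal projection for the Hilbert--Schmidt inner product. Hence
\begin{equation}
T_z\coloneqq\big(z\,\mathrm{id}+(1-z)\Pi\big)^{\otimes n}
\end{equation}
preserves the Schatten $2$-norm when $|z|=1$.

Suppose in addition that $|1-z|\leq\pi s$, and set $a\coloneqq\pi s/\sqrt\mu$. We can write $zY+(1-z)\Pi(Y)=\sum_xU_xYV_x$, where $U_0=I$, $V_0=zI$, and
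\begin{equation}
U_{ij}=\sqrt a\,\sqrt\rho\,|i\rangle\!\langle j|,\qquad V_{ij}=\frac{1-z}{\sqrt a}\sqrt\rho\,|j\rangle\!\langle i|,
\end{equation}
for an orthonormal basis $\{|i\rangle\}_i$ of $AB$. These operators satisfy
\begin{align}
\textstyle\sum_xV_x^\dag V_x&=(1+|1-z|^2/a)I\leq wI,\\
\textstyle\sum_xU_xYU_x^\dag&=Y+a\Tr[Y]\rho.
\end{align}
Subtracting the last map from $w\mathcal N$ leaves a completely positive map. Thus the $n$-fold tensor products of these operators satisfy $\sum U\sigma U^\dag\leq w^n\sigma'$ and $\sum V^\dag V\leq w^nI$. Recall that
\begin{equation}
\textstyle\|\sum_xA_xYB_x\|_\infty\leq\|\sum_xA_xA_x^\dag\|_\infty^{\frac12}\|Y\|_\infty\|\sum_xB_x^\dag B_x\|_\infty^{\frac12}.
\end{equation}
We conclude that, for all $Y$,
\begin{equation}
\big\|\sigma'^{-1/2}\,T_z(\sigma^{1/2}Y)\big\|_\infty\leq w^n\|Y\|_\infty. \label{eq:infty}
\end{equation}

Now consider, on the strip $0\leq\operatorname{Re}\zeta\leq1$, the bounded holomorphic function
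\begin{equation}
z(\zeta)\coloneqq\frac{\sin(\pi(\zeta-s)/2)}{\sin(\pi(\zeta+s)/2)}.
\end{equation}
It vanishes at $\zeta=s$. The identity $|\sin(x+iy)|^2=\sin^2x+\sinh^2y$ shows that $|z|=1$ on both boundary lines. For $\zeta=1+iy$, it also gives
\begin{equation}
|1-z|=\frac{2\sin(\pi s/2)\,|\sinh(\pi y/2)|}{|\sin(\pi(\zeta+s)/2)|}\leq\pi s.
\end{equation}
Define the bounded holomorphic family of linear maps
\begin{equation}
G_\zeta(Y)\coloneqq\sigma'^{-\zeta/2}\,T_{z(\zeta)}(\sigma^{\zeta/2}Y).
\end{equation}
Imaginary powers of $\sigma$ and $\sigma'$ are unitary. So $\|G_{iy}\|_{2\to2}\leq1$, and $\|G_{1+iy}\|_{\infty\to\infty}\leq w^n$ by \eqref{eq:infty}. Stein's interpolation theorem for Schatten norms \cite{Stein56,Beigi13} then gives $\|G_s\|_{q\to q}\leq w^{ns}$ for $q=2/(1-s)$.

With $\Psi\coloneqq\sqrt\rho^{\,\otimes n}$, we have $G_s(Y)=\sigma'^{-s/2}\Psi\Tr[\Psi\sigma^{s/2}Y]$. This map has rank one, and computing its norm yields
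\begin{equation}
\|\sigma'^{-s/2}\Psi\|_{\frac2{1-s}}\,\|\Psi\sigma^{s/2}\|_{\frac2{1+s}}\leq w^{ns}.
\end{equation}
Equivalently, $D_s(\rho^{\otimes n}\|\sigma')\leq D_{-s}(\rho^{\otimes n}\|\sigma)+2n\ln w$. Taking the infimum over $\sigma$ finishes the proof.
\end{IEEEproof}

\section{Second law for noisy ebits}

Theorem~\ref{thm:main} does not show how the square-root law turns into \eqref{eq:ebit-law} as the noise disappears. For Bell-diagonal states, one inequality covers both regimes.

Let $|\Phi_0\rangle$ be the standard ebit, and let $|\Phi_i\rangle\coloneqq(\sigma_i\otimes I)|\Phi_0\rangle$, with $\sigma_1,\sigma_2,\sigma_3$ the Pauli matrices. For $x\in[0,1/2]$, define
\begin{equation}
|\psi_x\rangle\coloneqq\sqrt{1-x}\,|\Phi_0\rangle+\sqrt x\,|\Phi_3\rangle.
\end{equation}
Its Schmidt probabilities are $\frac12\pm\sqrt{x(1-x)}$, and we denote their entropy by $E(x)$. Note that
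\begin{equation}
E(x)=\ln2-2x+O(x^2). \label{eq:E-expand}
\end{equation}

\begin{theorem}\label{thm:bell}
Let $\rho=(1-p)\Phi_0+\sum_{i=1}^3p_i\Phi_i$ be a Bell-diagonal state with $p=\sum_ip_i\in[0,1/2)$. If $F_{n,k}(\rho)\geq e^{-\ell}$, then
\begin{equation}
kE(p)\leq\ell+4\sqrt{(n+k)\,p(1-p)\,\ell}.
\end{equation}
\end{theorem}

\begin{remark}
At $p=0$, this is exactly \eqref{eq:ebit-law}. The correction becomes comparable to $\ell$ when the expected number of faulty pairs in the reserve is of order $\ell$.
\end{remark}

\medskip

\begin{IEEEproof}[Proof of Theorem~\ref{thm:bell}]
Fix $s\in(0,1)$, and set $\alpha\coloneqq1/(1+s)$ and $m\coloneqq n+k$. For a bipartite vector, not necessarily normalized, let
\begin{equation}
N(\psi)\coloneqq(\Tr[\psi_A^\alpha])^{1/\alpha}.
\end{equation}
This function is multiplicative under tensor products. It is also concave and homogeneous in the reduced operator of either party. Hence the output of an LOCC channel on $\psi$ has a decomposition $\sum_x|\phi_x\rangle\!\langle\phi_x|$ with $\sum_xN(\phi_x)\leq N(\psi)$ \cite{Vidal00}.

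As in \cite{BDSW96}, $\rho$ is the uniform mixture of the vectors $\sqrt{1-p}\,|\Phi_0\rangle+\sum_i\pm\sqrt{p_i}\,|\Phi_i\rangle$ over the eight choices of signs. Each has the Schmidt probabilities of $\psi_p$. Set $\nu\coloneqq N(\psi_p)$. Since $s^{-1}\ln\nu$ is a R\'enyi entropy of order $\alpha<1$, we have $\nu\geq e^{sE(p)}$.

Let $X=a\Phi_0+b(I-\Phi_0)$ be the operator from Proposition~\ref{prop:witness} below. By \eqref{eq:w1} and \eqref{eq:w2}, every LOCC output $\omega=\mathcal L(\rho^{\otimes n})$ on $m$ pairs satisfies
\begin{equation}
\Tr[X^{\otimes m}\omega]\leq2^{-ms}\nu^n=\nu^{-k}\Tr[X\rho]^m.
\end{equation}
The Cauchy--Schwarz inequality gives $F(\omega,\tau)\leq\Tr[Z\omega]\Tr[Z^{-1}\tau]$ for $Z>0$. Therefore
\begin{align}
F(\omega,\rho^{\otimes m})&\leq\nu^{-k}\big(\Tr[X\rho]\Tr[X^{-1}\rho]\big)^m\\
&=\nu^{-k}\Big(1+p(1-p)\frac{(a-b)^2}{ab}\Big)^m.
\end{align}
Set $v\coloneqq mp(1-p)$ and $t\coloneqq s/(1-s)$. Using \eqref{eq:w3}, we obtain
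\begin{equation}
kE(p)\leq\frac\ell s+\frac{4sv}{1-s^2}\leq\ell+\frac\ell t+4vt.
\end{equation}
The infimum over $t\in(0,\infty)$ is $\ell+4\sqrt{v\ell}$.
\end{IEEEproof}

\medskip

The operator $X$ comes from a multiplicativity theorem of King, which he proved in the study of hypercontractivity \cite{King14}. Hypercontractivity was used to rule out conversions without communication in \cite{DB14}.

\begin{proposition}\label{prop:witness}
Let $s\in(0,1)$ and $p\in[0,1/2)$, with $N$ as above. There exist $a>b>0$ such that $X\coloneqq a\Phi_0+b(I-\Phi_0)$ satisfies, for every $m$ and every vector $\psi$ on $m$ qubit pairs,
\begin{align}
\langle\psi|X^{\otimes m}|\psi\rangle&\leq2^{-ms}N(\psi), \label{eq:w1}\\
a(1-p)+bp&=2^{-s}N(\psi_p), \label{eq:w2}\\
(a-b)^2/(ab)&\leq4s^2/(1-s^2). \label{eq:w3}
\end{align}
\end{proposition}

\begin{IEEEproof}
Let $g(x)\coloneqq2^{-s}N(\psi_x)$ and $\beta\coloneqq1-\alpha$. We first show that $g$ is convex on $[0,1/2]$. Substituting $1-2x=1/\cosh u$, the Schmidt probabilities become $e^{\pm u}/(2\cosh u)$, and
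\begin{equation}
g=\frac{(\cosh\alpha u)^{1/\alpha}}{\cosh u},\quad
g'(x)=-2(\cosh\alpha u)^{\beta/\alpha}\,\frac{\sinh\beta u}{\sinh u}.
\end{equation}
The variable $u$ increases with $x$, and
\begin{equation}
\frac{d}{du}\ln|g'(x)|=\cosh u\Big(\frac\beta{\cosh\alpha u\,\sinh\beta u}-\frac1{\sinh u}\Big).
\end{equation}
This is non-positive because $2\alpha-1\in(0,1)$, so that
\begin{equation}
2\cosh\alpha u\,\sinh\beta u=\sinh u-\sinh((2\alpha-1)u)\geq2\beta\sinh u.
\end{equation}
Thus $g$ is convex and decreasing, with $g(0)=1$ and $g'(0)=-2s/(1+s)$.

Let $x\mapsto a(1-x)+bx$ be the tangent line to $g$ at $p$. Then \eqref{eq:w2} holds. By convexity, $a-b=|g'(p)|\leq2s/(1+s)$ and
\begin{equation}
b=g(p)+(1-p)g'(p)\geq g(0)+g'(0)=\frac{1-s}{1+s}.
\end{equation}
The function $\delta^2/(b(b+\delta))$ increases with $\delta$ and decreases with $b$, and so \eqref{eq:w3} follows.

For \eqref{eq:w1}, write $|\psi\rangle=(Y\otimes I)|\Phi_0\rangle^{\otimes m}$. Let $\|Y\|_{(q)}\coloneqq2^{-m/q}\|Y\|_q$ be the normalized Schatten norm, with $q\coloneqq2\alpha\in(1,2)$. Let $\mathcal D$ be the qubit depolarizing channel that multiplies each $\sigma_i$ by $\sqrt{b/a}$. Expanding $Y$ in the Pauli basis, we find that
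\begin{equation}
\langle\psi|X^{\otimes m}|\psi\rangle=a^m\|\mathcal D^{\otimes m}(Y)\|_{(2)}^2,
\end{equation}
while $2^{-ms}N(\psi)=\|Y\|_{(q)}^2$. So \eqref{eq:w1} asserts that $a^m\|\mathcal D^{\otimes m}\|_{(q)\to(2)}^2\leq1$.

Theorem~3 of \cite{King14} states that $\|\Omega\otimes\mathcal D\|_{q\to q'}=\|\Omega\|_{q\to q'}\|\mathcal D\|_{q\to q'}$ for $1\leq q\leq2\leq q'$, whenever $\Omega$ is completely positive and $\mathcal D$ is a unital qubit channel. It thus suffices to treat $m=1$. The $q\to2$ norm of a completely positive map is attained on a positive semi-definite matrix \cite{Aud09}. By scaling and unitary covariance, we can take $Y=\sqrt{1-x}\,I+\sqrt x\,\sigma_3$ with $x\in[0,1/2]$. The required inequality is then $a(1-x)+bx\leq g(x)$, which holds by convexity.
\end{IEEEproof}

\medskip

Let us now show that the constant $4$ in Theorem~\ref{thm:bell} is optimal. Consider the depolarized ebit $\rho_p\coloneqq(1-p)\Phi_0+\frac p3(I-\Phi_0)$.

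\begin{theorem}\label{thm:sharp}
Let $p\in(0,1/2)$, $\varepsilon\in(0,1)$, and $\ell\coloneqq-\ln(1-\varepsilon)$. Let $\kappa_-(p)$ and $\kappa_+(p)$ be the lower and upper limits of $K_n^\varepsilon(\rho_p)/\sqrt{np(1-p)\ell}$ as $n\to\infty$. Then
\begin{equation}
\frac4{1-2p}\leq\kappa_-(p)\leq\kappa_+(p)\leq\frac4{E(p)},
\end{equation}
and
\begin{equation}
\lim_{p\to0}\kappa_-(p)=\lim_{p\to0}\kappa_+(p)=\frac4{\ln2}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
The upper bound follows from Theorem~\ref{thm:bell}. For the lower bounds, let $J\coloneqq\sum_i(I-\Phi_0)_i$ count the faulty pairs. Suppose that an LOCC channel $\mathcal B$ takes $u\geq0$ pairs to $u+j$ pairs, with $j\geq1$, and that $J$ has mean $\bar J$ in $\mathcal B(\rho_p^{\otimes u})$. I claim that
\begin{equation}
|\bar J-p(u+j)|<\theta j\quad\Rightarrow\quad\kappa_-(p)\geq2/\theta. \label{eq:block}
\end{equation}

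To see this, apply $\mathcal B$ to $M\coloneqq\lfloor c\sqrt n\rfloor$ disjoint blocks of the reserve. Then twirl each pair by an independent $U\otimes\overline U$, and permute all $n+jM$ pairs at random. The output and the target are both mixtures of the normalized eigenprojections of $J$. Their fidelity is therefore that of the two distributions of $J$.

For the target, $J$ is $\mathrm{Bin}(n+jM,p)$. For the output, it is $\mathrm{Bin}(n-uM,p)$ plus an independent sum $y$ of $M$ independent copies of a bounded variable with mean $\bar J$. Thus $y/\sqrt n\to c\bar J$ in probability. Condition on $y$, and apply concavity of the fidelity and the local limit theorem for the binomial distribution. The lower limit of the fidelity is then at least
\begin{equation}
\exp\Big(-\frac{c^2(\bar J-p(u+j))^2}{4p(1-p)}\Big),
\end{equation}
which is the fidelity of two normal distributions with variance $p(1-p)$ whose means differ by $c(\bar J-p(u+j))$. For $c=2\sqrt{p(1-p)\ell}/(\theta j)$, this exceeds $e^{-\ell}$. The gain is $jM$, and \eqref{eq:block} follows.

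Preparing $|00\rangle$ corresponds to $u=0$, $j=1$, and $\bar J=1/2$. This gives $\kappa_-(p)\geq4/(1-2p)$.

For weak noise, it is better to spread the entanglement of a block over slightly more pairs. Fix $x\in(0,1/2)$ and a small $\eta>0$. By entanglement dilution \cite{BBPS96}, some LOCC channel $\mathcal B$ takes $u$ perfect ebits to within normalized trace distance $\eta$ of $\psi_x^{\otimes(u+j)}$, with $u/(u+j)\leq E(x)/\ln2+\eta$. On perfect inputs, the mean of $J$ then satisfies
\begin{equation}
\frac{\langle J\rangle}j\leq\frac{x+\eta}{1-E(x)/\ln2-\eta}.
\end{equation}
By \eqref{eq:E-expand}, the right side tends to $(\ln2)/2$ as $\eta\to0$ and then $x\to0$. So for every $\theta>(\ln2)/2$, there is a fixed $\mathcal B$ with $\langle J\rangle<\theta j$ on perfect inputs. By continuity, this $\mathcal B$ satisfies the hypothesis of \eqref{eq:block} for all sufficiently small $p$. Hence $\liminf_{p\to0}\kappa_-(p)\geq4/\ln2$, which matches the limit of $4/E(p)$.
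\end{IEEEproof}

\section{Reserves without a product vector}

By Theorem~\ref{thm:main}, the range of a golden unit contains no product vector. For the following symmetric states, this condition is also sufficient.

\begin{theorem}\label{thm:golden}
Let a compact group $G$ act on $AB$ by local unitary representations $U_g\otimes V_g$. Let $P$ project onto an irreducible subrepresentation that occurs with multiplicity one, and set $\rho\coloneqq P/\Tr[P]$. Let $h$ be the maximum of $\langle\phi|P|\phi\rangle$ over product unit vectors. Then, for all $n$ and $k$,
\begin{equation}
F_{n,k}(\rho)\leq\Big(1-\frac{1-h}{d_A+1}\Big)^k.
\end{equation}
In particular, $\rho$ is a golden unit if its range contains no product vector.
\end{theorem}

\begin{IEEEproof}
Let $h_n\coloneqq\max_{\sigma\in\mathrm{SEP}}\Tr[P^{\otimes n}\sigma]$, with $h_0=1$. Following \cite{HMMOV08}, twirl an optimal $\sigma$ over $G^n$ to obtain a separable state $\tau_n$. The projection $P^{\otimes n}$ selects an irreducible representation of $G^n$ of multiplicity one. By Schur's lemma, $\tau_n\geq h_n\rho^{\otimes n}$. For every LOCC channel $\mathcal L$ and $m=n+k$, it follows that
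\begin{align}
F(\mathcal L(\rho^{\otimes n}),\rho^{\otimes m})&\leq\Tr[P^{\otimes m}\mathcal L(\rho^{\otimes n})]\\
&\leq\Tr[P^{\otimes m}\mathcal L(\tau_n)]/h_n\leq h_m/h_n.
\end{align}

We do not need to know $h_n$, only how fast it decreases. Set $d\coloneqq d_A$. Integrating over Haar-random unit vectors $e$ of $A$ gives
\begin{equation}
P+I_A\otimes\Tr_A[P]=d(d+1)\int|e\rangle\!\langle e|\otimes\langle e|P|e\rangle\,de.
\end{equation}
Since $\Tr_A[P]\leq dI_B$, the operator $T\coloneqq(P+dI)/(d+1)$ is separable. It also satisfies $T\geq P$.

We now argue as in \cite{HM13}. Let $\sigma$ be a separable state of $n+1$ copies. Because $T$ is separable, $\Tr_1[(T\otimes I)\sigma]$ is a separable operator on the last $n$ copies, and its trace is at most $(h+d)/(d+1)$. Thus
\begin{equation}
\Tr[P^{\otimes(n+1)}\sigma]\leq\Tr[(T\otimes P^{\otimes n})\sigma]\leq\frac{h+d}{d+1}\,h_n.
\end{equation}
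Iterating this bound $k$ times proves the theorem.
\end{IEEEproof}

\medskip

The antisymmetric Werner state is an example in every dimension, with $h=1/2$. The next example has zero distillable entanglement, so the Rains bound used in \cite{Wilde21} cannot detect it.

\begin{corollary}
There is a bound entangled state of two qutrits that is a golden unit.
\end{corollary}

\begin{IEEEproof}
Let $\varphi\coloneqq(1+\sqrt5)/2$. Let $u_1,\dots,u_6$ be the normalized cyclic shifts of $(0,\pm1,\varphi)$, which are the vertex axes of an icosahedron. Define $u_i'$ in the same way, with $\sqrt5$ replaced by $-\sqrt5$. For $i\neq j$, we have $\langle u_i,u_j\rangle=-\langle u_i',u_j'\rangle=\pm1/\sqrt5$. Hence the six vectors $w_i\coloneqq u_i\otimes u_i'$ have pairwise inner products $-1/5$ and form a regular simplex. It follows that
\begin{equation}
P\coloneqq I-\frac56\sum_{i=1}^6|w_i\rangle\!\langle w_i|
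\end{equation}
is a projection of rank four. The $w_i$ are real product vectors, so $P$ equals its partial transpose.

Any three of the $u_i$ are linearly independent, since their Gram determinant is $2/5\pm2/5^{3/2}>0$. The same holds for the $u_i'$. A nonzero product vector is thus orthogonal to at most four of the $w_i$, and so it does not lie in the range of $P$. This is the argument used for unextendible product bases \cite{UPB99}. It shows that $P/4$ is entangled, and hence bound entangled \cite{HHH98}.

The rotation group $A_5$ of the icosahedron acts by matrices $U_g$ with entries in $\mathbb Q(\sqrt5)$. Replacing $\sqrt5$ by $-\sqrt5$ gives its other three-dimensional irreducible representation $V_g$, and $U_g\otimes V_g$ permutes the $w_i$. The character of this product is
\begin{equation}
(9,1,0,-1,-1)=(4,0,1,-1,-1)+(5,1,-1,0,0),
\end{equation}
the sum of the irreducible characters of dimensions four and five. So $P$ projects onto an irreducible subrepresentation of multiplicity one, and Theorem~\ref{thm:golden} applies.
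\end{IEEEproof}

\medskip

Without symmetry, the absence of product vectors is not sufficient, because a weak measurement can draw entanglement from the reserve almost unnoticed. Let $E_D$ denote the distillable entanglement, in nats.

\begin{theorem}\label{thm:filter}
Let $\phi$ be a unit vector in the range of $\rho$, with entanglement entropy $H$. Suppose that some operator $M$ on $B$ yields a state $\tau\propto M\rho M^\dag$ with $E_D(\tau)>H$. Then $K_n^\varepsilon(\rho)=\Theta(\sqrt n)$ for every $\varepsilon\in(0,1)$.
\end{theorem}

\begin{IEEEproof}
The hypothesis implies that $\rho$ is entangled, so the upper bound follows from \eqref{eq:converse}. Scale $M$ so that $\|M\|_\infty\leq1$, and set $q\coloneqq\Tr[M\rho M^\dag]>0$. Fix $r>0$ with $(1+r)H<E_D(\tau)$, and let $t\coloneqq c/\sqrt n$.

Bob measures each copy with the Kraus operators $\sqrt t\,M$ and $Z\coloneqq\sqrt{I-tM^\dag M}$, and he announces the outcomes. With probability tending to one, the number $n_1$ of first outcomes lies between $tqn/2$ and $2tqn$. Condition on such a record.

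The $n-n_1$ other copies are each in the state $\rho'\propto Z\rho Z$. The spectrum of $Z$ lies in $[\sqrt{1-t},1]$. Comparing purifications gives, for $t\leq3/4$,
\begin{equation}
F(\rho',\rho)\geq\frac{\Tr[Z\rho]^2}{\Tr[Z^2\rho]}\geq1-\frac{t^2}{4(1-t)}\geq1-t^2.
\end{equation}
So these copies are jointly within sine distance $c$ of $\rho^{\otimes(n-n_1)}$.

Set $k\coloneqq\lfloor rtqn/2\rfloor\leq rn_1$. By distillation and dilution, Alice and Bob convert $\tau^{\otimes n_1}$ to $\phi^{\otimes(n_1+k)}$ with vanishing error. They then hide these $O(c\sqrt n)$ copies among the others. The bound \eqref{eq:hide} does not require $\phi$ to be a product vector, and so this step adds sine distance $O(c)$.

The total sine distance from $\rho^{\otimes(n+k)}$ is $O(c)+o(1)$, uniformly over the records considered. Averaging over records and choosing $c$ small enough gives $K_n^\varepsilon\geq k=\Omega(\sqrt n)$.
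\end{IEEEproof}

\begin{corollary}\label{cor:class}
In each family below, an entangled state $\rho$ either is a golden unit or has $K_n^\varepsilon(\rho)=\Theta(\sqrt n)$ for every $\varepsilon\in(0,1)$.
\begin{enumerate}
\item States with $\rank\rho_B=\rank\rho_A\cdot\rank\rho$, which include all pure states. The golden units are those equal, up to local isometries, to $\Phi^d$ tensored with a state held by Bob.
\item Two-qubit states. The golden units are the maximally entangled pure states.
\item Werner and isotropic states. The golden units are the antisymmetric state and $\Phi^d$, respectively.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
For the first family, let $d\coloneqq\rank\rho_A$ and restrict $A$ to the support of $\rho_A$. Write orthonormal eigenvectors spanning the range of $\rho$ as $\sum_{a=1}^d|a\rangle|b_{ae}\rangle$, indexed by $e$. The vectors $b_{ae}$ span the support of $\rho_B$, so the rank condition makes them linearly independent. There is then an operator $M$ with $M|b_{ae}\rangle=\delta_{e1}|a\rangle$, and it yields $\tau=\Phi^d$.

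If some unit vector in the range has entanglement entropy below $\ln d$, then Theorem~\ref{thm:filter} applies. Otherwise, all of them have marginal $I/d$ on $A$, and polarization gives $\langle b_{ae}|b_{a'e'}\rangle=\delta_{aa'}\delta_{ee'}/d$. In that case $\rho$ has the stated form, and it is a golden unit because $\Phi^d$ is.

For two qubits, pure states belong to the first family, and mixed states are covered by Remark~\ref{rem:generic}. An entangled Werner or isotropic state has full rank, unless it is one of the two states named, to which Theorem~\ref{thm:golden} applies.
\end{IEEEproof}

\section{Discussion}

A correction term independent of the size of the reserve is a fragile property. It is lost under an arbitrarily small admixture of white noise, and \eqref{eq:noisy-law} quantifies the loss for ebits. Yet the property requires neither purity nor distillability. The proofs of \eqref{eq:converse} and Theorem~\ref{thm:golden} use only that $\mathcal L$ maps separable states to separable states, so both bounds hold for all non-entangling channels.

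Two questions are left open. First, the classification is not complete. For a state whose range has no product vector, and to which neither Theorem~\ref{thm:golden} nor Theorem~\ref{thm:filter} applies, I have shown only that the gain is $O(\sqrt n)$. I do not know whether a gain that is unbounded but $o(\sqrt n)$ can occur. Second, Theorem~\ref{thm:sharp} determines the coefficient of $\sqrt n$ for depolarized ebits only in the limit $p\to0$. For fixed $p$, it lies between the two bounds given there, and its exact value is unknown.

\end{document}
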